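# The key cost of one more round of authentication over a noisy channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source and a destination use one secret key to authenticate $j$ messages. Each message is sent in $n$ uses of a noisy channel that an adversary overhears and may overwrite, and the probability of false authentication must be at most $2^{-n\alpha}$ in every round. In the inner bound of Perazzone, Graves, Yu and Blum, every round adds the same amount to the key. This paper asks what the $j$-th round really costs, for fixed $j$, positive message rate and $n\to\infty$.

For all discrete memoryless channels we give an outer bound, and an inner bound that contains the known one. For packet erasure channels with erasure probabilities $0<\lambda_t<\lambda_q<1$ at the destination and the adversary, we find that the $j$-th round costs exactly $\max(\alpha-jD,0)$ in units of $n$ bits, where $D$ is the binary divergence of $\lambda_t$ from $\lambda_q$. This holds whenever the message rate leaves room in each packet for $\min(j,\lceil\alpha/D\rceil)$ fields whose width depends only on $\lambda_t$ and $\lambda_q$. For binary symmetric channels with a noisier adversary, the same total key length holds with $D$ multiplied by a factor that tends to one as the adversary's channel approaches the destination's. For both families, if $\alpha$ lies strictly between the secrecy capacity $C_s$ and the capacity, and the message rate tends to zero, the least key length is $j(\alpha-C_s)+\Theta(\log j)$.

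## I. Introduction

An authentication key wears out with use, because whatever convinces the destination that a message is genuine also tells the adversary something about the key. Over a noiseless channel the wear is uniform. A forgery probability of $2^{-n\alpha}$ requires $n\alpha$ bits of key at the outset, and $n\alpha$ more for each message [3]–[7]. Noise at the adversary slows the wear, as Lai, El Gamal and Poor [8] observed.

Perazzone, Graves, Yu and Blum [1] quantified this effect through the average authentication capacity region for $j$ rounds. They point out that the forgery exponent is governed by rare blocks in which the adversary's channel is unusually clean. Their inner bound saves the same amount of key in each round. They leave the converse open, since it appears to require control of all empirical channels at once.

Other work does not settle how the key depends on the number of rounds. The companion paper [2] characterizes a one-round region under a metric that discards the rare blocks. Lai et al. [8] and Chen, Jiang and Qin [9] reuse one key for many messages, but do not determine the key needed for a prescribed exponent. The one-round scheme of Gungor and Koksal [10] is improved on in [1]. Chan [11] and Merhav [12] study the exponent with which a wiretapper guesses a single message. To our knowledge, [1] is the best inner bound for the present problem.

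We ask whether all rounds must cost the same. They need not. An adversary who is lucky in many rounds has already used up much of the permitted forgery probability, so the code owes less protection on that event. Our results make this precise.

1. For every discrete memoryless pair, we prove an outer bound in which the $s$-th round has its own saving, nondecreasing in $s$ (Theorem 1). We also prove an inner bound of the same form that contains the bound of [1] (Theorem 2).
2. For packet erasure pairs with a weaker adversary, the outer bound is attained whenever the message leaves enough room in each packet (Theorem 3). The cost of successive rounds falls in arithmetic progression until it reaches zero.
3. For binary symmetric pairs with a slightly weaker adversary, the total saving is asymptotically $(j+1)/2$ times that in [1], and this is optimal (Corollary 4).
4. For both families, with $\alpha$ strictly between secrecy capacity and capacity and with vanishing message rate, the rare blocks cost $\Theta(\log j)$ in total (Theorem 5). In [1] they cost an amount linear in $j$.

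Section II gives the formulation and Section III reviews the methods we build on. The results are in Section IV and examples are in Section V. The appendices contain the proofs.

## II. Formulation

### A. Notation

Logarithms are to base 2, $[j]=\{1,\dots,j\}$, and $|x|^+=\max(x,0)$. Bold letters are sequences of length $n$, and $\mathbf Z^i=(\mathbf Z_1,\dots,\mathbf Z_i)$. Entropy, mutual information and divergence are $\mathbb H$, $\mathbb I$ and $\mathbb D$. Binary entropy and binary divergence are $h_2$ and $d(\cdot\|\cdot)$.

We write $A\lesssim B$ for $A\le 2^{o(n)}B$, uniformly over sequences, types and indices. Rounding of set sizes and segment lengths affects only such factors and is ignored. Standard estimates for types [14, Ch. 2] are used without comment.

### B. Model

We use the model and the names of [1]. Alice reaches Bob through a discrete memoryless channel $t(y|x)$, and the adversary Gríma through a discrete memoryless channel $q(z|x)$. Alice and Bob share a uniform key $K$ of $nj\kappa$ bits.

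In round $i\in[j]$, Alice draws an independent uniform message $M_i$ of $nr$ bits and sends $\mathbf X_i\sim f_i(\cdot|M_i,K)$. Bob applies a decoder $\varphi_i(\cdot|\mathbf y,K)$, which returns a message or rejects. Gríma observes $\mathbf Z_i$. He may replace Bob's observation $\mathbf Y_i$ by any sequence computed from $\mathbf Z^i$.

Two families of pairs $(t,q)$ will be used.

- A *binary symmetric pair* has crossover probabilities $0<\lambda_t<\lambda_q<1/2$. Put $g(\lambda)=h_2(\lambda)$.
- A *packet erasure pair* has input alphabet $\{0,1\}^B$ and erases whole packets, with probabilities $0<\lambda_t<\lambda_q<1$. Put $g(\lambda)=B\lambda$.

In both cases the capacity of $t$ is $C=\log|\mathcal X|-g(\lambda_t)$ and the secrecy capacity is $C_s=g(\lambda_q)-g(\lambda_t)$. Define
$$D=d(\lambda_t\|\lambda_q),\qquad \Lambda=\log\frac{(1-\lambda_t)\lambda_q}{\lambda_t(1-\lambda_q)},\qquad \mu=\frac{g'(\lambda_t)}{\Lambda}.$$
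Thus $D$ is the exponent of the probability that Gríma's block is as clean as a typical block of Bob's. By convexity,
$$d(\lambda\|\lambda_q)\ge D-\Lambda(\lambda-\lambda_t)\qquad\text{for }0\le\lambda\le1. \tag{1}$$

### C. Operational definitions

A code has *message error* at most $\epsilon$ if, in every round without an attack, Bob returns $M_i$ with probability at least $1-\epsilon$. (The displayed definition in [1] has a minimum over rounds, but its proofs bound every round, as we do.)

A code has *authentication rate* at least $\alpha$ if, in every round and under every attack, Bob returns a message other than $M_i$ with probability at most $2^{-n\alpha}$.

The *average authentication capacity region* $\mathcal C_{\mathrm{AA}(j)}(t,q)$ is the closed set of triples $(r,\alpha,\kappa)$ attainable as $n\to\infty$, with $j$ fixed and message error tending to zero. We describe it through the least key length in units of $n$ bits,
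$$\Gamma_j(r,\alpha)=\inf\{j\kappa:(r,\alpha,\kappa)\in\mathcal C_{\mathrm{AA}(j)}(t,q)\}.$$
Throughout, $\alpha>0$ and $r>0$. Zero message rate is excluded, as in [2], because a code with one message cannot be forged.

## III. Prior methods

### A. Noiseless authentication

Suppose Alice attaches to each message a tag of $n\alpha$ bits, and any $j+1$ tags are independent. Then $j$ observed tags are useless to Gríma. Schemes of this kind, going back to Wegman and Carter [4] and Simmons [3], achieve key length $(j+1)\alpha$.

The matching bound [5]–[7] shows that each round must reveal $n\alpha$ new bits about the key, and that $n\alpha$ bits must remain at the end. Our converse combines Maurer's hypothesis-testing form of this argument [7] with a change of channel in the manner of Haroutunian [15].

### B. The strategy of Perazzone, Graves, Yu and Blum

The scheme of [1] sends one part of the key in every round as the confidential message of a broadcast code [13], following Lai et al. It supplies the rest of the authentication rate by the noiseless method.

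Fix finite random variables $(W,U,X)$ with $W$ a function of $U$, and let $Y$ be the output of $t$. An *empirical channel* is a conditional distribution $\zeta(z|u,x)$ that vanishes wherever $q(z|x)$ does. Put
$$\mathbb D(\zeta)=\mathbb E\,\mathbb D\big(\zeta(\cdot|U,X)\,\|\,q(\cdot|X)\big),$$
$$\mathbb S(\zeta)=\mathbb I(U;Y|W)-\mathbb I_\zeta(U;Z|W)+\big|\mathbb I(W;Y)-\mathbb I_\zeta(W;Z)\big|^+.$$
Let $L$ be the smaller of $\mathbb I(U;Y|W)$ and $\min_\zeta\big[\mathbb D(\zeta)+|\mathbb S(\zeta)|^+\big]$. The final inner bound of [1] states that
$$\Gamma_j(r,\alpha)\le\alpha+j\,|\alpha-L|^+\qquad\text{if } r+\alpha\le\mathbb I(U;Y). \tag{2}$$

### C. Key predistribution and multilevel codes

Our codes stack tags that have different orders of independence. This is analogous to superposition in symmetrical multilevel diversity coding [18]. Sums of the form $\alpha+(\alpha-D)+(\alpha-2D)+\cdots$ are also familiar. They count the secret symbols in Blom's key predistribution scheme [16] and the file size of a minimum-bandwidth regenerating code [17]. In those problems the step is a design parameter. Here it is a large deviations exponent of the channel.

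## IV. Main Contributions

Our first result is an outer bound. For a channel $\nu(z|x)$, let
$$C_s(t,\nu)=\max_{U\to X}\big[\mathbb I(U;Y)-\mathbb I_\nu(U;Z)\big]$$
be the secrecy capacity [13]. Set $L_0=0$ and, for $s\ge1$,
$$L_s=\inf_\nu\Big[s\max_x\mathbb D\big(\nu(\cdot|x)\|q(\cdot|x)\big)+C_s(t,\nu)\Big].$$
These numbers are nondecreasing in $s$ and are at most $C_s(t,q)$.

**Theorem 1.** *Let $(t,q)$ be any discrete memoryless pair and let $C$ be the capacity of $t$. If $r>0$ and $(r,\alpha,\kappa)\in\mathcal C_{\mathrm{AA}(j)}(t,q)$, then*
$$r+\alpha\le C\qquad\text{and}\qquad j\kappa\ge\sum_{s=0}^j|\alpha-L_s|^+.$$

The proof is in Appendix B. It replaces Gríma's channel by a different $\nu$ in each round. The divergence spent in one round is charged to every attack that uses that round's observation, which produces the weight $s$.

The constant in (2) always satisfies $L\le L_1$, since $|\mathbb S(\nu)|^+\le C_s(t,\nu)$. So (2) has at best $L_1$ where the outer bound has $L_s$. The next theorem shows that growing savings can be achieved.

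**Theorem 2.** *Let $(t,q)$ be any discrete memoryless pair, and fix $(W,U,X)$ as in Section III-B. Suppose that $\delta\ge0$ and $0\le a\le\mathbb I(U;Y|W)$ satisfy*
$$\mathbb D(\zeta)+|\mathbb S(\zeta)|^+\ge a\qquad\text{for every }\zeta\text{ with }\mathbb D(\zeta)<\delta. \tag{3}$$
*If $r>0$ and $r+\alpha\le\mathbb I(U;Y)$, then*
$$\Gamma_j(r,\alpha)\le\sum_{s=0}^j\big|\alpha-\min(s\delta,a)\big|^+.$$

The proof is in Appendix C. The choice $\delta=a=L$ recovers (2).

The tag is cut into pieces of rate at most $\delta$, and the $\theta$-th piece survives $\theta-1$ complete exposures. Condition (3) lets us disregard rounds whose empirical channel has exponent below $\delta$. Every other round costs Gríma at least $\delta$ in probability exponent and destroys at most one more piece.

One loss remains. When all pieces share a codebook, a piece that Gríma already knows shortens his list of codewords, so he needs less luck to learn the others. Separate time segments do not cure this, because luck in a short segment is cheap. On a packet channel, the pieces can occupy separate *lanes* of bits within each packet. They then have separate codebooks and common erasures, and the loss disappears.

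**Theorem 3.** *Let $(t,q)$ be a packet erasure pair. Put $b=\lceil\Lambda\rceil$ and $N=\min(j,\lceil\alpha/D\rceil)$, and suppose that*
$$0<r\le(1-\lambda_t)(B-Nb). \tag{4}$$
*Then $(r,\alpha,\kappa)\in\mathcal C_{\mathrm{AA}(j)}(t,q)$ if and only if*
$$r+\alpha\le(1-\lambda_t)B\qquad\text{and}\qquad j\kappa\ge\sum_{s=0}^j|\alpha-sD|^+.$$

The proof is in Appendix D. Under (4), the $j$-th round costs exactly $|\alpha-jD|^+$. The lane width $b$ does not depend on the packet size. If $\alpha\ge Nb(1-\lambda_t)$, the upper limit in (4) already follows from $r+\alpha\le C$, so every feasible positive message rate is covered.

Without lanes, Theorems 1 and 2 still come close to each other.

**Corollary 4.** *Let $(t,q)$ be a binary symmetric pair, or a packet erasure pair with $\mu\ge1$. If $r>0$ and $r+\alpha\le C$, then*
$$\sum_{s=0}^j|\alpha-sD|^+\;\le\;\Gamma_j(r,\alpha)\;\le\;\sum_{s=0}^j\Big|\alpha-\frac{\mu}{\mu+j-1}\,sD\Big|^+.$$

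The proof is in Appendix E. The two sides agree at $j=1$.

For a binary symmetric pair, fix $j,r,\alpha,\lambda_t$ and let $\lambda_q\downarrow\lambda_t$. Then $\mu\to\infty$ and $D\to0$, so the saving over the noiseless key length is
$$(j+1)\alpha-\Gamma_j(r,\alpha)=(1+o(1))\,\frac{j(j+1)}2\,D.$$
The saving in (2) is at most $jD$, whatever the auxiliary variables.

Our last result concerns many rounds. If Gríma's channel always behaved typically, one would expect each round to cost $\alpha-C_s$. The outer bound adds $\sum_s(C_s-L_s)$, which grows at least logarithmically. This order is correct at low message rates.

**Theorem 5.** *Let $(t,q)$ be a binary symmetric or packet erasure pair, and let $C_s<\alpha<C$. There are constants $c_1,c_2>0$, depending only on $t,q,\alpha$, such that for every $j\ge1$,*
$$c_1\log(j+1)\;\le\;\inf_{r>0}\Gamma_j(r,\alpha)-j(\alpha-C_s)\;\le\;c_2\log(j+1).$$

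The proof is in Appendix F and uses a different code. Each round opens a new piece of key of length $\alpha-C_s$. That piece is used in all later rounds, on a share of the block that decays as the inverse square of its age. By the time the piece is nearly exhausted, little depends on it.

We do not determine the region for general channels, or the whole region for packet erasure pairs outside (4). The upper bound in Theorem 5 is not claimed at a fixed positive message rate.

## V. Examples

Take packets of $B=1000$ bits, with $\lambda_t=0.1$ and $\lambda_q=0.5$. Then $C=900$, $D\approx0.531$ and $b=4$. For $\alpha=10D$, condition (4) holds for every $j$ and every $0<r\le864$. The table gives key lengths in units of $D$.

| Rounds $j$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Noiseless method | 20 | 30 | 60 | 110 | 1010 |
| Inner bound (2) | 19 | 28 | 55 | 100 | 910 |
| Optimum (Theorem 3) | 19 | 27 | 45 | 55 | 55 |

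Next take a binary symmetric pair with $\lambda_t=0.1$ and $\lambda_q=0.12$, so that $\mu\approx10.7$. With four rounds and $\alpha\ge4D$, the optimal saving lies between $7.8D$ and $10D$, against $4D$ in (2). More generally, Corollary 4 strictly improves on (2) whenever $\mu>2$, $j\ge2$ and $\alpha\ge jD$.

## Appendix A. Code construction primer

All our codes have the following form. The key is split into independent uniform pieces, called *pools*. A pool with key set $\mathcal K$ has a public table $h(k,l,m)\in\mathcal T_l$, which gives its *tag* for message $m$ in round $l$. A pool has *order* $\theta$ and *rate* $c$ if $|\mathcal K|=2^{n\theta c}$ and $|\mathcal T_l|=2^{nc}$ for all $l$.

Alice sends the message, the tags and some fresh uniform *filler* bits with a channel code that does not depend on the key. Bob runs a deterministic channel decoder. He accepts the decoded message if all decoded tags agree with the tables. By linearity we need only consider deterministic attacks. An attack on round $i$ then amounts to guessing, from $\mathbf z^i$, a message $m'\ne M_i$ and all of its tags.

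Table entries are drawn independently and uniformly. Codebooks are drawn independently of the tables. Each property below holds with probability tending to one, so any fixed number of them hold together for some realization.

**Lemma 6.** *A sum $T$ of independent variables with values in $[0,\sigma]$ satisfies $\Pr(T>2\mathbb ET+n^2\sigma)\le e^{-n^2}$.*

*Proof.* We may assume $\sigma>0$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{T/\sigma}\le e^{2\mathbb ET/\sigma}$. Apply Markov's inequality. ∎

A *view* of a tag is a nonnegative matrix $V(z|\tau)$. Put
$$\|V\|=\max_\tau\sum_zV(z|\tau),\qquad\langle V\rangle=\sum_z\max_\tau V(z|\tau).$$
For a channel, $\log\langle V\rangle$ is the maximal leakage [19]. For one pool, messages $m_1,\dots,m_i$ and views $V_1,\dots,V_i$, define
$$G=\sum_{z_1,\dots,z_i}\ \max_{m'\ne m_i,\ \tau'}\ \frac1{|\mathcal K|}\sum_k1\{h(k,i,m')=\tau'\}\prod_{l\le i}V_l\big(z_l|h(k,l,m_l)\big).$$
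When the views are channels, $G$ is the best probability of forging this pool's tag for an adversary who knows the messages.

**Lemma 7.** *Fix a family of views independently of the table. Suppose that this family, the views' output sets, the message set and the tag sets all have size $2^{O(n)}$. With probability tending to one, the following hold for all $i\le j$ and all $m_1,\dots,m_i$.*

*(a) For all views in the family,*
$$G\le\min\Big\{\prod_l\|V_l\|,\ \ \frac2{|\mathcal T_i|}\prod_l\|V_l\|+\frac{n^2}{|\mathcal K|}\prod_l\langle V_l\rangle\Big\}.$$

*(b) Suppose the pool has order $\theta$ and rate $c$. Let $\mathcal L\subseteq[i]$ have $|\mathcal L|<\theta$, and let $m'\ne m_i$ if $i\in\mathcal L$. Then for all tag values,*
$$\Pr_K\big(h(K,l,m_l)=\tau_l\ \ \forall l\in\mathcal L,\ \ h(K,i,m')=\tau'\big)\le(n^2+2)\,2^{-n(|\mathcal L|+1)c}.$$

*Proof.* The first bound in (a) follows by dropping the indicator.

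For the second, fix the messages, the views, $z_1,\dots,z_i$, $m'$ and $\tau'$. The terms indexed by $k$ are independent and are at most $\prod_l\max_\tau V_l(z_l|\tau)$. Each involves $i+1$ distinct table entries, so its mean is
$$\frac1{|\mathcal T_i|}\prod_l\frac1{|\mathcal T_l|}\sum_\tau V_l(z_l|\tau).$$
Apply Lemma 6 with a union bound over the $2^{O(n)}$ choices. The resulting bound does not depend on $(m',\tau')$, and summing it over $z_1,\dots,z_i$ gives (a).

For (b), apply the same argument to the indicators of the stated event. Their mean is $2^{-n(|\mathcal L|+1)c}\ge1/|\mathcal K|$. ∎

The next lemma is a version of the composition with Simmons' scheme in [1]. It places the extra tag in the filler.

**Lemma 8.** *In a code of the above form, replace $nc$ filler bits by the tag of a new pool of order $j+1$ and rate $c$ that satisfies Lemma 7(b). The largest forgery probability is multiplied by at most $(n^2+2)2^{-nc}$.*

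*Proof.* Fix an attack on round $i$. Expand its success probability as a sum over the old key, the messages, the values $\tau_1,\dots,\tau_i$ of the replaced bits, and $\mathbf z^i$. Only terms in which $m'\ne m_i$ and the old tags are correct contribute.

In the old code, each term carries the factor $2^{-nic}$ for these values. In the new code, that factor becomes the probability that the new pool produces $\tau_1,\dots,\tau_i$ and also Gríma's guessed tag. This is at most $(n^2+2)2^{-n(i+1)c}$. All other factors are unchanged. ∎

We also need the superposition codebook of [1], [13]. Fix $(W,U,X)$, a tag rate $a\ge0$ and $\gamma>0$, and put
$$\hat r=\mathbb I(W;Y),\qquad\tilde r=\mathbb I(U;Y|W)-a-\gamma,$$
assuming $\tilde r\ge0$. Choose joint types that converge to the law of $(W,U,X)$ and have the same support.

A *payload* is a pair $p=(\hat p,\tilde p)$ with rates $\hat r$ and $\tilde r$. Draw cloud centres $\mathbf w(\hat p)$ independently and uniformly from their type class. For each tag $\tau$, draw $\mathbf u(p,\tau)$ independently and uniformly from the conditional type class given $\mathbf w(\hat p)$. To send $(p,\tau)$, Alice draws $\mathbf X$ uniformly from the conditional type class given $\mathbf u(p,\tau)$.

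Let $V_\zeta(\mathbf z|\mathbf u)$ be the probability, given $\mathbf u$, that $\mathbf Z=\mathbf z$ and that its conditional type given $(\mathbf u,\mathbf X)$ is $\zeta$. By permutation symmetry, $V_\zeta(\cdot|\mathbf u)$ is constant on one conditional type class and zero elsewhere. Hence
$$\sum_{\mathbf z}V_\zeta(\mathbf z|\mathbf u)\lesssim2^{-n\mathbb D(\zeta)},\qquad V_\zeta(\mathbf z|\mathbf u)\lesssim2^{-n[\mathbb D(\zeta)+\mathbb H_\zeta(Z|U)]}. \tag{5}$$
Information quantities are evaluated at the limiting law of $(W,U,X)$. By uniform continuity, this changes them by $o(1)$ uniformly in $\zeta$.

**Lemma 9.** *There is a decoder for $(p,\tau)$ whose error probability, averaged over codebooks, tends to zero uniformly in $(p,\tau)$. Moreover, fix a family $\Pi$ of $2^{O(n)}$ maps from payloads to tags. With probability tending to one, for all conditional types $\zeta$,*
$$\sum_{\mathbf z}\max_{\pi\in\Pi}\ 2^{-n(\hat r+\tilde r)}\sum_pV_\zeta\big(\mathbf z|\mathbf u(p,\pi(p))\big)\lesssim2^{n[\chi(\zeta)+\gamma-\mathbb D(\zeta)]}, \tag{6}$$
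*where $\chi(\zeta)=\min\{a,|a-\mathbb S(\zeta)|^+\}$.*

*Proof.* Joint typicality decoding gives the first claim by the usual superposition argument, because $\tilde r+a<\mathbb I(U;Y|W)$ and $\hat r+\tilde r+a<\mathbb I(U;Y)$.

Replacing $\pi(p)$ by a sum over all tags and using (5) gives (6) with $a$ in place of $\chi(\zeta)$.

For the other bound, put $\rho=|\hat r-\mathbb I_\zeta(W;Z)|^+$. Call a cloud *compatible* with $\mathbf z$ if the joint type of its centre and $\mathbf z$ is the one prescribed by $\zeta$. Only compatible clouds contribute, since $W$ is a function of $U$. By Lemma 6 and a union bound, every $\mathbf z$ has $\lesssim2^{n\rho}$ compatible clouds.

Given the centres, the codewords $\mathbf u(p,\pi(p))$ are independent. Each one in a compatible cloud contributes with probability $\lesssim2^{-n\mathbb I_\zeta(U;Z|W)}$. Put
$$\xi=\rho+\tilde r-\mathbb I_\zeta(U;Z|W)=\mathbb S(\zeta)-a-\gamma.$$
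A second use of Lemma 6 shows that $\lesssim2^{n|\xi|^+}$ payloads contribute, for every $\mathbf z$, $\zeta$ and $\pi$.

The number of sequences $\mathbf z$ that have a compatible cloud has exponent at most
$$\min\{\mathbb H_\zeta(Z),\ \hat r+\mathbb H_\zeta(Z|W)\}=\hat r+\mathbb H_\zeta(Z|W)-\rho.$$
Combining these counts with (5), the left side of (6) has exponent at most
$$|\xi|^+-\xi-\mathbb D(\zeta)=|a+\gamma-\mathbb S(\zeta)|^+-\mathbb D(\zeta).\qquad∎$$

## Appendix B. Proof of Theorem 1

Fix a code with parameters $(r,\alpha,\kappa)$ and message error $\epsilon$. Put
$$\alpha'=(1-\epsilon-2^{-nr})\alpha-1/n.$$
Fix $J\in[j]$ and channels $\nu_1,\dots,\nu_J$ for which $d_l=\max_x\mathbb D(\nu_l(\cdot|x)\|q(\cdot|x))$ is finite. Let $P$ be the true law, and let $\tilde P$ be the law when Gríma's channel in round $l\le J$ is $\nu_l$. Information under $\tilde P$ is written $\tilde{\mathbb I}$. The joint law of the key, the messages and Bob's observations is the same under both.

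### A. A family of attacks

Let $(M',\mathbf Y'_i)$ come from an extra run of round $i$, with the same key but with a fresh message and fresh randomness. We claim that, for $i\in[J]$ and $s\in\{i-1,i\}$,
$$n\alpha'\le n\sum_{l\le s}d_l+\tilde{\mathbb I}(K;\mathbf Y_i'|\mathbf Z^s). \tag{7}$$

Let Gríma attack round $i$ with a sample from $\tilde P(\mathbf y'|\mathbf z^s)$. The key, the true message, his observations and his forgery then have the law
$$R=P(k,m_i,\mathbf z^s)\,\tilde P(\mathbf y'|\mathbf z^s).$$
Under $R$, Bob's decoder returns a message other than $M_i$ with probability at most $2^{-n\alpha}$.

Under $\tilde P(k,m_i,\mathbf z^s,\mathbf y')$, it does so with probability at least $1-\epsilon-2^{-nr}$. Indeed, it returns $M'$ with probability at least $1-\epsilon$, and $M'$ is independent of $M_i$. Data processing and the inequality $d(x\|y)\ge x\log(1/y)-1$ give $\mathbb D(\tilde P\|R)\ge n\alpha'$.

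On the other hand,
$$\mathbb D(\tilde P\|R)=\mathbb D\big(\tilde P_{KM_i\mathbf Z^s}\|P_{KM_i\mathbf Z^s}\big)+\tilde{\mathbb I}(K,M_i;\mathbf Y'_i|\mathbf Z^s).$$
The first term is at most $n\sum_{l\le s}d_l$, as one sees by adjoining the channel inputs and using the chain rule. In the second term $M_i$ may be deleted, because $\mathbf Y_i'$ is independent of $(M_i,\mathbf Z^s)$ given $K$. This proves (7).

### B. Accounting for the key

We use the single-letterization in the converse of [13]. If $K\to\mathbf X\to(\mathbf Y,\mathbf Z)$ is a Markov chain whose last step uses memoryless channels $t$ and $\nu$, then
$$\mathbb I(K;\mathbf Y)-\mathbb I(K;\mathbf Z)\le nC_s(t,\nu).$$
Apply this in round $i$, conditionally on each value of $\mathbf Z^{i-1}$. The triple $(K,\mathbf Z^{i-1},\mathbf Y_i)$ has the same law as $(K,\mathbf Z^{i-1},\mathbf Y_i')$. So (7) with $s=i-1$ gives
$$\tilde{\mathbb I}(K;\mathbf Z_i|\mathbf Z^{i-1})\ge n\Big[\alpha'-\sum_{l<i}d_l-C_s(t,\nu_i)\Big].$$
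Add these inequalities for $i\le J$ to (7) with $s=i=J$. By the chain rule,
$$j\kappa\ge\frac1n\tilde{\mathbb I}(K;\mathbf Z^J,\mathbf Y_J')\ge(J+1)\alpha'-\sum_{l=1}^J\big[(J+1-l)d_l+C_s(t,\nu_l)\big].$$
Optimizing each $\nu_l$ separately yields $j\kappa\ge\sum_{s=0}^J(\alpha'-L_s)$.

The same bound holds for $J=0$, since (7) with $s=0$ gives $n\alpha'\le\mathbb I(K;\mathbf Y_1)$. As $L_s$ is nondecreasing, the best choice of $J$ gives $j\kappa\ge\sum_{s=0}^j|\alpha'-L_s|^+$.

Finally, by Fano's inequality,
$$n\alpha'+(1-\epsilon)nr-1\le\mathbb I(K;\mathbf Y_1)+\mathbb I(M_1;\mathbf Y_1|K)\le nC.$$
Along a sequence of codes with positive limiting message rate and $\epsilon\to0$, we have $\alpha'-\alpha\to0$. Both claims follow. ∎

## Appendix C. Proof of Theorem 2

Replacing $a$ by $\min(a,\alpha,j\delta)$ preserves (3) and does not change the claimed bound. So assume $a\le\min(\alpha,j\delta)$.

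Since the region is closed, we may also assume $r+\alpha<\mathbb I(U;Y)$ and $a<\mathbb I(U;Y|W)$. If $\mathbb I(U;Y|W)=0$, then $a=0$ and (3) is trivial, and we obtain the second strict inequality by taking $W$ constant.

### A. Code construction

Use pools of orders $\theta=1,\dots,j+1$, with rates
$$c_\theta=\min(\theta\delta,a)-\min((\theta-1)\delta,a)\quad(\theta\le j),\qquad c_{j+1}=\alpha-a. \tag{8}$$
The key length is
$$\sum_{\theta=1}^{j+1}\theta c_\theta=\sum_{s=0}^j\sum_{\theta>s}c_\theta=\sum_{s=0}^j\big(\alpha-\min(s\delta,a)\big). \tag{9}$$

Write $k$ for the keys of the first $j$ pools. Write $h(k,l,m)$ for their combined tag, which has rate $a$.

Use the codebook of Lemma 9, with $\gamma$ so small that $\tilde r\ge0$ and $\hat r+\tilde r\ge r+c_{j+1}$. The payload consists of the message and filler. The last pool is inserted into the filler by Lemma 8.

### B. Message error analysis

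The transmitted index is independent of the codebook. By Lemma 9 and Markov's inequality, the error in all $j$ rounds is $o(1)$ with probability tending to one.

### C. Authentication rate analysis

By Lemma 8, it suffices to bound the forgery probability before the last pool is inserted. The payloads are then independent and uniform. Apply Lemma 9 to the maps $p\mapsto h(k,l,m)$, indexed by $(k,l)$, where $m$ is the message contained in $p$.

Fix an attack on round $i$. Split its success probability according to the conditional types $\zeta_1,\dots,\zeta_i$, which gives polynomially many terms. Fix one term, and call the rounds in $\mathcal L=\{l\le i:\mathbb D(\zeta_l)\ge\delta\}$ *lucky*. Given the key, the rounds are independent.

For $l\notin\mathcal L$, condition (3) gives $\chi(\zeta_l)\le\mathbb D(\zeta_l)$. By (6), the probability of $(\mathbf z_l,\zeta_l)$ given $k$ is therefore at most a function $Q_l(\mathbf z_l)$ that does not depend on $k$ and has total mass $\lesssim2^{n\gamma}$. If $i\notin\mathcal L$, we drop the requirement $m'\ne M_i$ before using this bound.

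Now condition on the payloads $p_l$ of the lucky rounds, with messages $m_l$. The term is at most the average over these payloads of
$$\sum_{\tau_{\mathcal L}}\omega(\tau_{\mathcal L})\sum_{\mathbf z^i}\ \prod_{l\notin\mathcal L}Q_l(\mathbf z_l)\prod_{l\in\mathcal L}V_{\zeta_l}\big(\mathbf z_l|\mathbf u(p_l,\tau_l)\big), \tag{10}$$
where
$$\omega(\tau_{\mathcal L})=\max_{m',\tau'}\Pr_K\big(h(K,l,m_l)=\tau_l\ \ \forall l\in\mathcal L,\ \ h(K,i,m')=\tau'\big).$$
The maximum excludes $m'=m_i$ if $i\in\mathcal L$. By (5), the inner sum in (10) is $\lesssim2^{n(j\gamma-|\mathcal L|\delta)}$.

The probability that defines $\omega$ factors over the pools. For $\theta\le|\mathcal L|$, drop the condition on $m'$. That factor then sums to one over the pool's observed tags. For $\theta>|\mathcal L|$, use Lemma 7(b), and the factor sums to $\lesssim2^{-nc_\theta}$. Hence
$$\sum_{\tau_{\mathcal L}}\omega(\tau_{\mathcal L})\lesssim2^{-n[a-\min(|\mathcal L|\delta,a)]},$$
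and (10) is $\lesssim2^{-n(a-j\gamma)}$.

After the last pool is inserted, the authentication rate is at least $\alpha-j\gamma-o(1)$, with key length (9). Let $\gamma\to0$. ∎

## Appendix D. Proof of Theorem 3

Taking $\nu=t$ in the definition of $L_s$ gives $L_s\le sD$. The converse therefore follows from Theorem 1.

For achievability we may assume, by closedness, that $r+\alpha<C$ and that the upper inequality in (4) is strict.

### A. Code construction

Use the pools (8) with $\delta=D$ and $a=\min(\alpha,jD)$. By (9), the key length is $\sum_{s=0}^j|\alpha-sD|^+$.

Among the first $j$ pools, exactly the first $N$ have positive rate. Inequality (1) at $\lambda=\lambda_q$ shows that their rates satisfy
$$c_\theta\le D\le\Lambda(\lambda_q-\lambda_t)<b(1-\lambda_t).$$

Divide each packet into $N$ lanes of $b$ bits and a main part of $B-Nb$ bits. Each part has its own codebook with independent uniform symbols.

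- Lane $\theta$ carries the tag of pool $\theta$, together with filler of rate $v_\theta=b(1-\lambda_t)-\gamma-c_\theta$.
- The main part carries the message and filler, at total rate $(1-\lambda_t)(B-Nb)-\gamma$.

For small $\gamma>0$, all filler rates are positive. Their sum is $C-(N+1)\gamma-r-a$, which is at least $c_{j+1}$ for small $\gamma$. The last pool is inserted into the filler by Lemma 8.

### B. Message error analysis

Each part is an erasure channel used below its capacity, and its index is independent of its codebook. The error is therefore $o(1)$ with probability tending to one.

### C. Authentication rate analysis

Again consider the code before the last pool is inserted. Fix an erasure pattern for Gríma with $n\lambda$ erasures. It determines a view $V$ of the tag in lane $\theta$, with $\|V\|=1$ and $\langle V\rangle\le2^{nc_\theta}$.

By Lemma 6 and a union bound, for every pattern, tag and observed string, the number of filler values consistent with that string is at most
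$$2\cdot2^{n[v_\theta-b(1-\lambda)]}+n^2.$$
Divide by $2^{nv_\theta}$ and sum over the $2^{nb(1-\lambda)}$ strings. This gives
$$\langle V\rangle\le2+n^2\,2^{n[c_\theta+\gamma-b(\lambda-\lambda_t)]}.$$

We claim that
$$\min\big\{c_\theta,\ |c_\theta-b(\lambda-\lambda_t)|^+\big\}\le c_\theta\,\frac{d(\lambda\|\lambda_q)}{D}.$$
If $\lambda\le\lambda_t$, this holds because $d(\lambda\|\lambda_q)\ge D$. If $\lambda>\lambda_t$, it follows from (1), since $c_\theta\Lambda/D\le b$. Hence
$$\langle V\rangle\lesssim2^{n[\gamma+c_\theta d(\lambda\|\lambda_q)/D]}. \tag{11}$$

Consider an attack on round $i$. Condition on the messages, the main parts and the erasure patterns of rounds $1,\dots,i$, and reveal them all to Gríma. They are independent of the key. Let $\lambda_l$ be the erased fraction in round $l$, and put
$$\Phi=\frac1D\sum_{l\le i}d(\lambda_l\|\lambda_q).$$

Under this conditioning, the keys and observations of different lanes are independent. A maximum of products of nonnegative terms is at most the product of the maxima. So the forgery probability is at most $\prod_{\theta\le N}G_\theta$, where $G_\theta$ is the quantity $G$ for pool $\theta$. Lemma 7(a) and (11) give
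$$G_\theta\lesssim2^{nj\gamma}\,2^{-nc_\theta\min\{1,|\theta-\Phi|^+\}}.$$

The number $1-\min\{1,|\theta-\Phi|^+\}$ is the length of $[\theta-1,\theta]\cap[0,\Phi]$. These lengths sum to at most $\Phi$. Since $c_\theta\le D$ and $\sum_{\theta\le N}c_\theta=a$,
$$\prod_{\theta\le N}G_\theta\lesssim2^{-n(a-Nj\gamma-D\Phi)}=2^{-n(a-Nj\gamma)}\prod_{l\le i}2^{nd(\lambda_l\|\lambda_q)}.$$

The fractions $\lambda_l$ are independent. Each of the $n+1$ possible values $\lambda$ has probability at most $2^{-nd(\lambda\|\lambda_q)}$. The last product therefore has expectation at most $(n+1)^j$.

So the forgery probability is $\lesssim2^{-n(a-Nj\gamma)}$. Lemma 8 raises the exponent to $\alpha-Nj\gamma$. Let $\gamma\to0$. ∎

## Appendix E. Proof of Corollary 4

The lower bound is Theorem 1 with $L_s\le sD$.

For the upper bound, note that $\mu>1$ for every binary symmetric pair. Take $U=X$ uniform and $W$ constant, so that $\mathbb S(\zeta)=C-\mathbb I_\zeta(X;Z)$. Let $Q$ be the output law of $t$.

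For any empirical channel $\zeta$, let $\lambda$ be its average probability of a crossover or erasure, and let $E$ be its average divergence from $t$. Direct calculation gives
$$\mathbb D(\zeta)=E+\mathbb E_\zeta\log\frac{t(Z|X)}{q(Z|X)}=E+D-\Lambda(\lambda-\lambda_t),$$
$$\mathbb I_\zeta(X;Z)\le E+\mathbb E_\zeta\log\frac{t(Z|X)}{Q(Z)}=E+C-\mu\Lambda(\lambda-\lambda_t).$$
Therefore
$$\mu\,\mathbb D(\zeta)+\mathbb S(\zeta)\ge(\mu-1)E+\mu D\ge\mu D. \tag{12}$$

Put $\delta=\mu D/(\mu+j-1)$ and $a=j\delta$. Taking $\zeta=q$ in (12) shows that $a\le\mu D\le C_s\le C$. If $\mathbb D(\zeta)<\delta$, then (12) gives
$$\mathbb D(\zeta)+\mathbb S(\zeta)\ge\mu D-(\mu-1)\delta=a.$$
So (3) holds, and Theorem 2 gives the upper bound. ∎

## Appendix F. Proof of Theorem 5

Put $\Delta=\alpha-C_s>0$.

### A. Converse

In the definition of $L_s$, take $\nu$ from the same family as $q$, with parameter $\lambda_q-\xi/s$, where $0<\xi\le\lambda_q-\lambda_t$. We use the concavity of $g$ and the bound
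$$d(\lambda\|\lambda_q)\le\frac{(\lambda-\lambda_q)^2}{\lambda_q(1-\lambda_q)\ln2}.$$
They give
$$L_s\le C_s-\frac1s\Big[g'(\lambda_q)\xi-\frac{\xi^2}{\lambda_q(1-\lambda_q)\ln2}\Big].$$
The bracket is a positive constant for small $\xi$. Theorem 1 gives $\Gamma_j(r,\alpha)\ge j\Delta+\sum_{s=1}^j(C_s-L_s)$ for every $r>0$, which proves the lower bound.

### B. Code construction

Take $U=X$ uniform, $W$ constant and $a=\alpha$ in Lemma 9, with $0<\gamma<C-\alpha$. If $Q$ is the output law of $q$, then
$$\mathbb I_\zeta(X;Z)\le\mathbb D(\zeta)+\mathbb E_\zeta\log\frac{q(Z|X)}{Q(Z)}.$$
By Pinsker's inequality, the expectation is at most $C-C_s+O(\sqrt{\mathbb D(\zeta)})$. Also, $\mathbb D(\zeta)$ is bounded over empirical channels. So there is a constant $\beta$, depending only on $q$, such that
$$\chi(\zeta)\le\Delta+\beta\sqrt{\mathbb D(\zeta)}. \tag{13}$$

Choose $A\ge1$ so large that
$$\beta\sqrt{2\alpha A}+2\alpha<\Delta A. \tag{14}$$
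Define weights
$$w_s=\frac A{(s+A-1)(s+A)}.$$
They satisfy
$$\sum_{l\le s}w_l=1-\frac A{s+A},\qquad w_s\le\frac{2A}{(s+A)^2}\le\frac2{s+A}. \tag{15}$$

For now, let all $n$ symbols carry tags, and suppose that the message travels separately. There are $j+1$ pools.

- Pool $p\in[j]$ has $n\Delta$ key bits. In each round $i\ge p$ it is given a segment of $nw_{i-p+1}$ symbols. In earlier rounds its tag is empty.
- Pool $0$ has $n\alpha\big(1+\sum_{i\le j}A/(i+A)\big)$ key bits. In round $i$ it is given the remaining $nA/(i+A)$ symbols.

Each segment carries its pool's tag at $\alpha$ bits per symbol. It uses its own codebook from Lemma 9, with a payload consisting only of filler. The total key length is at most
$$j\Delta+\alpha+\alpha A\ln(1+j/A). \tag{16}$$
The number of segments is fixed, so Lemma 9 makes the decoding error vanish.

### C. Authentication rate analysis

Reveal the messages to Gríma. The pools and their observations are then independent, so the forgery probability is at most the product of their quantities $G$.

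The view of a tag on a segment of length $nw$ is a sum of polynomially many views $V_\zeta$, one for each conditional type. By (5), and by (6) applied to the constant maps,
$$\|V_\zeta\|\lesssim2^{-nw\mathbb D(\zeta)},\qquad\langle V_\zeta\rangle\lesssim2^{nw[\chi(\zeta)+\gamma]}.$$
Since $G$ is subadditive in each view, it suffices to treat one sequence of types at a time.

Consider a pool $p\ge1$ at its $s$-th use, with types $\zeta_1,\dots,\zeta_s$. Put $E=\sum_{l\le s}w_l\mathbb D(\zeta_l)$. If $E\ge\alpha w_s$, the first bound in Lemma 7(a) gives $G\lesssim2^{-n\alpha w_s}$.

If $E<\alpha w_s$, then (13), the Cauchy–Schwarz inequality, (15) and (14) give
$$\Delta-\sum_{l\le s}w_l\chi(\zeta_l)\ge\frac{\Delta A}{s+A}-\beta\sqrt{\alpha w_s}\ge\frac{\Delta A-\beta\sqrt{2\alpha A}}{s+A}\ge\alpha w_s.$$
The second bound in Lemma 7(a) then gives $G\lesssim2^{-n(\alpha w_s-\gamma)}$.

For pool $0$ in round $i$, the same bound and $\chi\le\alpha$ give $G\lesssim2^{-n[\alpha A/(i+A)-j\gamma]}$.

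The segments of a round fill the block. The product over the pools is therefore $\lesssim2^{-n(\alpha-2j\gamma)}$.

### D. Adding the message

Run this construction with $\alpha/(1-\eta)$ in place of $\alpha$, on a fraction $1-\eta$ of the block. On the rest, send the message with an ordinary channel code, at overall rate $r=\eta C/2$.

For small $\eta>0$ we still have $\alpha/(1-\eta)<C$, and (14) holds with the same $A$. The analysis above already gave Gríma the messages and allowed him any false message, so it applies unchanged.

Letting $\gamma\to0$ and then $\eta\to0$ shows that $\inf_{r>0}\Gamma_j(r,\alpha)$ is at most (16). Since $A$ does not depend on $j$, this proves the upper bound. ∎
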